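\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amsfonts,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vp}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title[The Paulsen problem in every symmetric norm]{Stable phase retrieval and the Paulsen problem\\ in every symmetric norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Paulsen problem asks how far a frame which is equal norm and Parseval up to a relative error $\vp$ can be from a frame which has both properties exactly. We consider frames of $m\geq 3n/2$ vectors in $\R^n$ or $\C^n$, with $\vp$ below a universal constant. We prove that there is a single exact frame for which the change in the analysis operator has relative size $O(\sqrt\vp)$ in every symmetric norm on the frame coefficients, and in particular in every $\ell_p$. The implied constant is universal and the exponent $1/2$ is optimal. It follows that stable phase retrieval in $\ell_p$ survives the correction as soon as $\vp$ is small in terms of the product of the stability constant and the upper $p$-frame bound, whatever the dimension. We also deduce, for all $m\geq n$, that an exact frame can be reached by moving each vector a distance $O(\sqrt{\vp n/m})$.
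\end{abstract}

\maketitle

\section{Introduction}

A frame records a vector through a redundant list of linear measurements. The most convenient frames are those in which every measurement has the same strength and reconstruction requires no matrix inversion. Random and numerical constructions usually meet these two requirements only approximately, so the frame has to be corrected afterwards. The correction should not destroy the properties for which the frame was built. We are interested in properties, such as the stability of phase retrieval, which are measured by a norm on the frame coefficients.

Let $H=\F^n$, where $\F$ is $\R$ or $\C$. The {\em analysis operator} of a sequence $X=(x_j)_{j=1}^m$ in $H$ is given by $\Theta_Xh=(\langle h,x_j\rangle)_{j=1}^m$. We say that $X$ is {\em $\vp$-nearly equal norm Parseval} if
\begin{equation}\label{E:near}
(1-\vp)I\leq\Theta_X^*\Theta_X\leq(1+\vp)I\qquad\text{and}\qquad \Big|\|x_j\|^2-\frac nm\Big|\leq\vp\,\frac nm\quad\text{for all }j.
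\end{equation}
It is {\em Parseval} if $\Theta_X^*\Theta_X=I$, and {\em equal norm Parseval} if \eqref{E:near} holds with $\vp=0$.

A norm $\|\cdot\|_E$ on $\F^m$ is {\em symmetric} if it is unchanged when the coordinates are permuted or multiplied by unimodular scalars. The {\em upper $E$-frame bound} of $X$ is
$$B_E(X)=\sup_{\|h\|\leq1}\|\Theta_Xh\|_E .$$
For $E=\ell_p^m$ this is the optimal upper $p$-frame bound, which we denote by $B_p(X)$. We say that $X$ does {\em $C$-stable phase retrieval in $E$} if
\begin{equation}\label{E:spr}
\min_{|\lambda|=1}\|x-\lambda y\|\leq C\big\||\Theta_Xx|-|\Theta_Xy|\big\|_E\qquad\text{for all }x,y\in H.
\end{equation}
The product $CB_E(X)$ is a scale invariant condition number for phase retrieval in $E$.

Alharbi, Freeman, Ghoreishi, Lois, and Sebastian \cite{AFGLS} proved that stable phase retrieval in $\ell_2$ passes from $X$ to $Y$ when $\sum\|x_j-y_j\|^2$ is below a threshold which involves neither $n$ nor $m$. One of their motivations was the correction of approximate frames. They also showed that stability in $\ell_p$ for $p>2$ is a quantitatively different property, and that the stability constant of Balan \cite{B} is tied to $\ell_4$.

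The size of the necessary correction is the subject of the Paulsen problem. Kwok, Lau, Lee, and Ramachandran \cite{KLLR} obtained the first general bound which is polynomial in $\vp$ and $n$ and independent of $m$. It was improved as follows.

\begin{thm}[\cite{HM}, \cite{O}]\label{T:old}
Let $m>n$, let $0<\vp<1$, and let $(x_j)_{j=1}^m$ be an $\vp$-nearly equal norm Parseval frame of $\F^n$. There is an equal norm Parseval frame $(y_j)_{j=1}^m$ such that $\sum\|x_j-y_j\|^2$ is at most $20\vp n^2$ if $\F=\R$, and at most $3\vp n$ if $\F=\C$.
\end{thm}

The order $\vp n$ cannot be lowered \cite{CC}. Theorem \ref{T:old} can therefore be combined with \cite{AFGLS} only when $\vp$ is at most of order $1/n$, and the independence of the dimension is lost. Moreover, a bound on the total displacement does not say how the displacement is distributed among the vectors and the directions of $H$. This is the information which matters in $\ell_p$. Our main theorem supplies it, for all symmetric norms at once.

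\begin{thm}\label{T:main}
There are universal constants $K,\vp_0>0$ with the following property. Let $m\geq 3n/2$, let $0<\vp\leq\vp_0$, and let $X=(x_j)_{j=1}^m$ be an $\vp$-nearly equal norm Parseval frame of $\F^n$. Then there is an equal norm Parseval frame $Y=(y_j)_{j=1}^m$ of $\F^n$ such that
\begin{equation}\label{E:main}
B_E(X-Y)\leq K\sqrt\vp\,B_E(X)\qquad\text{for every symmetric norm $E$ on $\F^m$.}
\end{equation}
\end{thm}

The frame $Y$ does not depend on $E$. It has, up to a factor $1+O(\sqrt\vp)$, the same upper $p$-frame bound as $X$ for every $p$, and the same sub-Gaussian constant. Example \ref{X:sharp} shows that $\sqrt\vp$ is the correct order and that some assumption on the redundancy is needed.

The case $E=\ell_2$ is a bound in operator norm. The main content of the theorem lies in the other norms. At the endpoint $E=\ell_\infty$ it controls each vector separately, and there the assumption on the redundancy can be removed. The need for a bound on the largest displacement was noted recently in \cite{P}.

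\begin{cor}\label{C:each}
There is a universal constant $K'$ such that for all $m\geq n$, all $0<\vp<1$, and every $\vp$-nearly equal norm Parseval frame $(x_j)_{j=1}^m$ of $\F^n$, some equal norm Parseval frame $(y_j)_{j=1}^m$ satisfies
$$\|x_j-y_j\|^2\leq K'\vp\,\frac nm\qquad\text{for every }1\leq j\leq m.$$
\end{cor}

Summing over $j$ gives the order $\vp n$ over both fields. The cases $2<p<\infty$ of Theorem \ref{T:main} do not follow by interpolating between $p=2$ and $p=\infty$, which loses a power of the dimension (see Section \ref{S:spr}). They are needed for our application to phase retrieval. For a frame of $\C^n$, Balan's constant $a_0(X)$ is the largest number such that
\begin{equation}\label{E:balan}
\big\||\Theta_Xx|^2-|\Theta_Xy|^2\big\|_2^2\geq a_0(X)\Big(\big(\|x\|^2+\|y\|^2\big)^2-4|\langle x,y\rangle|^2\Big)\qquad\text{for all }x,y\in\C^n.
\end{equation}

\begin{thm}\label{T:spr}
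Let $n\geq2$ and $0<\vp\leq\min(\vp_0,K^{-2})$. Let $X$ be an $\vp$-nearly equal norm Parseval frame of $\F^n$ which does $C$-stable phase retrieval in a symmetric norm $E$. Then Theorem \ref{T:main} applies to $X$, and the resulting equal norm Parseval frame $Y$ has the following properties.
\begin{enumerate}
\item If $\eta=K\sqrt{2\vp}\,CB_E(X)<1$, then $Y$ does $C(1-\eta)^{-1}$-stable phase retrieval in $E$.
\item If $\F=\C$, then $\sqrt{a_0(Y)}\geq\sqrt{a_0(X)}-3K\sqrt\vp\,B_4(X)^2$.
\end{enumerate}
\end{thm}

Frames which satisfy a suitable expansion condition can be corrected by rescaling the vectors and applying an operator close to the identity \cite{KLR}\cite{LR}. When the rescaling factors are also close to $1$, such a correction is small in every symmetric norm. We assume no expansion, and our frames may split into mutually orthogonal pieces.

Our proof is variational. We minimize a function on the set of Parseval frames which penalizes both the errors in the norms and the distance from $X$. The second order conditions at a minimizer force the errors to have been halved, and we then iterate, as in \cite{KLLR}. The rank one directions in which we test the Hessian go back to Benedetto and Fickus \cite{BF}. Barrier potentials are familiar in frame theory from \cite{BSS}, and the control of a Hessian by Gaussian smoothing is a standard device in convex optimization; see for example \cite{ALST}. Gaussian smoothing is affordable here because, apart from a few large coefficients, a Gaussian matrix has the smallest possible upper frame bound in every symmetric norm, up to a constant. We prove this in Section \ref{S:sym}. Section \ref{S:pert} contains the variational argument, and Section \ref{S:spr} treats phase retrieval and sharpness.

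We make no attempt to optimize the constants or to compute $Y$ efficiently. It would be interesting to know which norms that are not symmetric admit an estimate like \eqref{E:main}.

\section{Frame bounds in symmetric norms}\label{S:sym}

We put $d=n/m$, and we write $a\lesssim b$ if $a$ is at most a universal constant times $b$. A sequence $X$ is identified with the $n\times m$ matrix whose columns are the $x_j$, so that $\Theta_X=X^*$. The operator norm and the Hilbert--Schmidt norm are $\|\cdot\|$ and $\|\cdot\|_{HS}$. Gradients, Laplacians, and standard Gaussian vectors always refer to the real inner product $\re\langle\cdot,\cdot\rangle$.

We use two classical facts. Let $v^\downarrow$ denote the decreasing rearrangement of $|v|$. The Ky Fan dominance principle \cite[Chapter IV]{Bh} states that if $\sum_{j\leq k}v_j^\downarrow\leq\sum_{j\leq k}w^\downarrow_j$ for all $k$, then $\|v\|_E\leq\|w\|_E$ for every symmetric norm $E$. Gaussian concentration \cite{L} states that if $g$ is a standard Gaussian vector and $f$ is $\beta$-Lipschitz, then
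\begin{equation}\label{E:conc}
\Prob\big(f(g)\geq\Ex f(g)+r\beta\big)\leq e^{-r^2/2}\qquad\text{for all }r\geq0.
\end{equation}

\begin{lem}\label{L:profile}
Let $E$ be a symmetric norm on $\F^m$. Suppose that $X=(x_j)_{j=1}^m\subseteq\F^n$ satisfies $B_E(X)=1$ and $\|x_j\|^2\geq d/2$ for all $j$. Then the following hold.
\begin{enumerate}
\item $\|v\|_E\leq\sqrt{2/d}\,\|v\|_2$ for all $v\in\F^m$.
\item The vector $\omega$ with $\omega_j=\min\big(n,\log(em/j)\big)^{1/2}$ satisfies $\|\omega\|_E\leq48\sqrt m$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\varphi$ is in the unit ball of the dual norm, then $\|\sum\pm\varphi_jx_j\|\leq1$ for every choice of signs. Averaging the square gives $\sum|\varphi_j|^2\|x_j\|^2\leq1$. Hence $\|\varphi\|_2\leq\sqrt{2/d}$, and (1) follows by duality.

For (2), let $U=(x_j/\|x_j\|)_{j=1}^m$, so that $B_E(U)\leq\sqrt{2/d}$. Consider the seminorms
$$f_k(h)=\frac1k\sum_{j\leq k}(\Theta_Uh)^\downarrow_j,$$
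which decrease with $k$. Let $L$ be the largest integer with $2^L\leq\sqrt n$. For $0\leq\ell\leq L$ put $t_\ell=2^\ell$ and $k_\ell=\lceil me^{-3t_\ell^2}\rceil$. Let $\beta_\ell$ be the maximum of $f_{k_\ell}$ on the unit sphere, attained at $h_\ell$.

Let $g$ be a standard Gaussian vector in $\F^n$. Each coordinate of $\Theta_Ug$ has modulus at least $t_\ell$ with probability at least $2(2\pi)^{-1/2}e^{-(t_\ell+1)^2/2}\geq2e^{-3t_\ell^2}$. The number of such coordinates is at most $m$ and has mean at least $2me^{-3t_\ell^2}$. It is therefore at least $k_\ell$ with probability at least $e^{-3t_\ell^2}$. Thus $\Prob(f_{k_\ell}(g)\geq t_\ell)\geq e^{-3t_\ell^2}$, and comparison with \eqref{E:conc} gives
\begin{equation}\label{E:either}
t_\ell\leq\Ex f_{k_\ell}(g)+3t_\ell\beta_\ell.
\end{equation}

We now use one random vector for all the scales. Let $h=g+\sum_{\ell=0}^L\pm t_\ell h_\ell$, with independent random signs. Then $\Ex\|h\|^2\leq2n+\frac43n\leq4n$. By Jensen's inequality, $\Ex f_{k_\ell}(h)$ is at least $\Ex f_{k_\ell}(g)$ and at least $t_\ell\beta_\ell$. Together with \eqref{E:either}, this gives
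$$\Ex f_{k_\ell}(h)\geq t_\ell/4\quad(0\leq\ell\leq L).$$
Likewise $\Ex f_m(h)\geq\Ex f_m(g)\geq1/2$.

Fix $1\leq k\leq m$. As $k!\geq(k/e)^k$, we have
$$\frac1k\sum_{j\leq k}\omega_j\leq\min\big(n,\log(e^2m/k)\big)^{1/2}.$$
If $k>k_0$ then the right side is at most $\sqrt5$. Otherwise let $\ell\leq L$ be maximal with $k\leq k_\ell$. Then either $n\leq4t_\ell^2$ or $k>me^{-12t_\ell^2}$, so the right side is at most $4t_\ell$. In all cases it is at most $16\,\Ex f_k(h)$. By Ky Fan dominance,
$$\|\omega\|_E\leq16\big\|\Ex(\Theta_Uh)^\downarrow\big\|_E\leq16\sqrt{2/d}\;\Ex\|h\|\leq48\sqrt m.\qedhere$$
\end{proof}

When $m$ is much larger than $e^n$, a Gaussian matrix has some very long columns. The next proposition splits $B_E$ into a norm which is small on Gaussian matrices and the length of the longest column.

\begin{prop}\label{P:N}
Let $E$ and $X$ be as in Lemma \ref{L:profile}, and let $G$ be a standard Gaussian $n\times m$ matrix. There is a norm $N$ on the $n\times m$ matrices such that for all $Z=(z_j)_{j=1}^m$,
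\begin{enumerate}
\item $N(TZD)\leq\|T\|\|D\|N(Z)$ for every $n\times n$ matrix $T$ and every diagonal matrix $D$,
\item $N(X)\leq1$ and $N(Z)\leq d^{-1/2}\|Z\|_{HS}$,
\item $\Ex N(G)\leq\sqrt m$,
\item $B_E(Z)\lesssim N(Z)+d^{-1/2}\max_j\|z_j\|$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $k=\lceil me^{-n}\rceil$ and let $\chi$ be the indicator vector of $\{1,\dots,k\}$. Then $\|\chi\|_E\leq48d^{-1/2}$. For $k=1$ this follows from Lemma \ref{L:profile}(1). For $k>1$ we have $k\leq2me^{-n}$, so $\omega\geq\sqrt n\chi$ and Lemma \ref{L:profile}(2) applies. Define a symmetric norm, dominated by $\|\cdot\|_E$, by
$$\|v\|_{E'}=\min\Big\{\|v'\|_E+\frac{\|v''\|_1}{k\sqrt d}\;:\;v=v'+v''\Big\}.$$
In an optimal decomposition we may assume that $|v''|\leq|v|$ coordinatewise. With $M=\|v\|_\infty+\sqrt d\,\|v\|_{E'}$ we then have $\|v''\|_\infty\leq M$ and $\|v''\|_1\leq kM$. Ky Fan dominance gives $\|v''\|_E\leq M\|\chi\|_E$, and hence
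\begin{equation}\label{E:split}
\|v\|_E\leq49\|v\|_{E'}+48d^{-1/2}\|v\|_\infty.
\end{equation}

Let $g$ be a standard Gaussian vector in $\F^m$. Write $g=g'+g''$, where $g''$ consists of the coordinates of modulus greater than $4\sqrt n$. Then
$$\Ex\|g''\|_1\leq me^{-2n}\,\Ex\big(|g_1|e^{|g_1|^2/8}\big)\lesssim k.$$
The random variable $\zeta=\frac1m\sum e^{|g_j|^2/4}$ satisfies $\zeta\geq1$ and $\Ex\zeta\leq2$, and
$$(g^\downarrow_j)^2\leq4\log(\zeta m/j)\leq4\zeta\log(em/j).$$
Therefore $(g')^\downarrow\leq4\sqrt\zeta\,\omega$. By Lemma \ref{L:profile}(2) we obtain $\Ex\|g\|_{E'}\lesssim\sqrt m+d^{-1/2}\lesssim\sqrt m$.

For each unit vector $h$, the vector $G^*h$ is distributed as $g$. The norm $\|\cdot\|_{E'}$ is $\sqrt{2/d}$-Lipschitz by Lemma \ref{L:profile}(1). Applying \eqref{E:conc} on a $\frac12$-net of the unit sphere with at most $5^{2n}$ points gives
$$\Ex B_{E'}(G)\lesssim\Ex\|g\|_{E'}+\sqrt{n/d}\lesssim\sqrt m.$$
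Thus $N=cB_{E'}$ satisfies (1)--(3) for a small universal constant $c>0$, and (4) follows from \eqref{E:split}.
\end{proof}

\section{Perturbations to equal norm Parseval frames}\label{S:pert}

The main step is to halve the errors in the norms of a Parseval frame.

\begin{prop}\label{P:half}
There are universal constants $K_1,\vp_1>0$ with the following property. Let $m\geq3n/2$, let $0<\vp\leq\vp_1$, and let $E$ be a symmetric norm on $\F^m$. Suppose that $X$ is a Parseval frame of $\F^n$ with $|\|x_j\|^2-d|\leq\vp d$ for all $j$. Then there is a Parseval frame $Y$ with $|\|y_j\|^2-d|\leq\vp d/2$ for all $j$ and
$$B_E(Y-X)\leq K_1\sqrt\vp\,B_E(X).$$
\end{prop}

\begin{proof}
Let $\kappa\geq1$ be a universal constant, to be fixed at the end of the proof. Until then, no implied constant depends on $\kappa$. Put
$$\vp_1=10^{-4}/\kappa,\qquad\delta=\sqrt{\kappa\vp}\leq10^{-2},\qquad\gamma=\delta^2/100.$$
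We scale $E$ so that $B_E(X)=1$, and we let $N$ be the norm from Proposition \ref{P:N}.

\medskip\noindent{\em Step 1. The minimization problem.}
The function $\Psi(Z)=\Ex N(Z+\delta m^{-1/2}G)$ is smooth and convex. For all $Z$ and $W$ it satisfies
\begin{equation}\label{E:Psi}
N(Z)\leq\Psi(Z)\leq N(Z)+\delta,\qquad|D\Psi(Z)[W]|\leq N(W),\qquad\Delta\Psi(Z)\leq m/\delta.
\end{equation}
The first two statements follow from Jensen's inequality and the triangle inequality. For the last, the function $\lambda\mapsto\Ex N(Z+\lambda G)$ is $\sqrt m$-Lipschitz by Proposition \ref{P:N}(3). By the heat equation, its derivative at $\lambda=\delta m^{-1/2}$ is $\lambda\Delta\Psi(Z)$.

For a Parseval frame $Y$ we write
$$Z=Y-X,\qquad r_j=\|y_j\|^2,\qquad\rho_j=\frac{r_j}d-1,\qquad\sigma_j=\frac{\|z_j\|^2}d.$$
On the set of triples $(Y,s,u)$ with $YY^*=I$, $s>\max|\rho_j|$, and $u>\max\sigma_j$, define
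$$F(Y,s,u)=n\big(\kappa s+u+\delta\Psi(Z)\big)-\gamma d\sum_{j=1}^m\Big(\log\frac{s^2-\rho_j^2}{\vp^2}+\log\frac{u-\sigma_j}{\delta^2}\Big).$$
We have $F(X,2\vp,\delta^2)\leq4n\delta^2$. The two logarithms are at most $2s/\vp$ and $u/\delta^2$ respectively, so $F\geq n(0.98\kappa s+0.98u+\delta N(Z))$. Hence on the set $\{F\leq4n\delta^2\}$ we have
\begin{equation}\label{E:apriori}
s\leq5\vp,\qquad u\leq5\delta^2,\qquad N(Z)\leq4\delta.
\end{equation}
On this set each logarithm is bounded above and their sum is bounded below, so each is bounded below. The set is therefore compact, and $F$ attains its minimum on it.

Fix a minimizer $(Y,s,u)$. By \eqref{E:apriori},
\begin{equation}\label{E:sizes}
0.99d\leq r_j\leq1.01d,\qquad\|z_j\|^2\leq5\delta^2d,\qquad N(Y)\leq2.
\end{equation}
Proposition \ref{P:N}(4) gives $B_E(Z)\lesssim\delta$. It remains to prove that $s\leq\vp/2$.

\medskip\noindent{\em Step 2. First order conditions.}
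Set
$$a_j^\pm=\frac\gamma{s\mp\rho_j},\qquad a_j=a_j^+-a_j^-,\qquad\alpha_j=a_j^++a_j^-,\qquad c_j=\frac\gamma{u-\sigma_j},\qquad\tau=\frac\gamma s.$$
One of $a_j^+$ and $a_j^-$ is at most $\tau$. Using this, and differentiating $F$ in $s$ and in $u$, we get
\begin{equation}\label{E:mass}
\alpha_j\leq|a_j|+2\tau,\qquad\sum_j\alpha_j=\kappa m,\qquad\sum_jc_j=m.
\end{equation}
Let $D_a$ and $D_c$ be the diagonal matrices with entries $a_j$ and $c_j$. Let
$$\Gamma=ZD_c+\tfrac12n\delta\,\nabla\Psi(Z),$$
and denote the columns of $\Gamma$ by $b_j$. The gradient of $F$ in $Y$ is $2(YD_a+\Gamma)$. The map $Y\mapsto YY^*$ into the self-adjoint matrices is a submersion at every Parseval frame. Thus there is a self-adjoint Lagrange multiplier $\Lambda$ with
\begin{equation}\label{E:first}
\Lambda Y=YD_a+\Gamma,\qquad\text{that is,}\qquad(\Lambda-a_j)y_j=b_j\quad\text{for all }j.
\end{equation}

We need two estimates for $\Gamma$. First, by \eqref{E:Psi}, \eqref{E:sizes}, \eqref{E:mass}, and Proposition \ref{P:N}(2),
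$$\|\Gamma\|_{HS}\leq\sum_jc_j\|z_j\|+\tfrac12n\delta d^{-1/2}\leq3\delta m\sqrt d.$$
Let $Q=Y^*Y$. This is an orthogonal projection with $|Q_{ij}|=|\langle y_i,y_j\rangle|$ and $\sum_j|Q_{ij}|^2=r_i$. By \eqref{E:first} we have $D_aQ-QD_a=Y^*\Gamma-\Gamma^*Y$, and so
\begin{equation}\label{E:comm}
\sum_{i,j}(a_i-a_j)^2|Q_{ij}|^2\leq4\|\Gamma\|_{HS}^2\leq36\delta^2nm.
\end{equation}

Second, let $T$ be an $n\times n$ matrix with $\|T\|\leq1$. For a suitable diagonal unitary $D$,
\begin{equation}\label{E:dual}
\sum_j|\langle b_j,Ty_j\rangle|=\re\langle\Gamma,TYD\rangle_{HS}\leq\sum_jc_j\|z_j\|\|y_j\|+\tfrac12n\delta N(TYD)\leq4\delta n\leq n.
\end{equation}
By trace duality it follows that $\Gamma Y^*$ has trace norm at most $n$.

\medskip\noindent{\em Step 3. Second order conditions.}
Let $\xi\in\F^n$ and let $v\in\F^m$ satisfy $Yv=0$. Then $\xi v^*$ is tangent at $Y$ to the manifold of Parseval frames. The Hessian of $F-\tr(\Lambda YY^*)$ is therefore nonnegative in this direction. Differentiating twice, and using $(a_i^+)^2+(a_i^-)^2\leq\alpha_i^2$, we obtain
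\begin{equation}\label{E:second}
\begin{split}
\|v\|^2\langle\Lambda\xi,\xi\rangle-\|\xi\|^2\langle D_av,v\rangle\leq{}&\|\xi\|^2\langle D_cv,v\rangle+\tfrac12n\delta\,D^2\Psi(Z)[\xi v^*,\xi v^*]\\
&+\frac2{\gamma d}\sum_ic_i^2|v_i|^2|\langle\xi,z_i\rangle|^2+\frac2{\gamma d}\sum_i\alpha_i^2|v_i|^2|\langle\xi,y_i\rangle|^2.
\end{split}
\end{equation}

Call an index $k$ {\em light} if $c_k\leq20n$, and {\em heavy} otherwise. Suppose that $J_+$ is a set of indices and $J_-$ is a set of light indices such that
\begin{equation}\label{E:straddle}
a_j\geq-2\tau,\qquad a_k\leq2\tau,\qquad a_j-a_k\geq\tau\qquad\text{for all }j\in J_+,\ k\in J_-.
\end{equation}
We claim that
\begin{equation}\label{E:claim}
\sum_{j\in J_+}\sum_{k\in J_-}(a_j-a_k)\lesssim m^2.
\end{equation}
To prove this, we sum \eqref{E:second} over $j\in J_+$ and $k\in J_-$ with the choices
$$v=v^k=(I-Q)e_k,\qquad\xi=\xi_{jk}=y_j-t_{jk}y_k,\qquad t_{jk}=\langle y_j,y_k\rangle/r_k.$$
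As $d\leq2/3$, we have $\frac14\leq\|v^k\|^2=1-r_k\leq1$. Also $|v_i^k|=|Q_{ik}|$ for $i\neq k$. The vector $\xi_{jk}$ is the projection of $y_j$ onto $y_k^\perp$. Hence for each $k$ and each $h\in\F^n$,
\begin{equation}\label{E:bessel}
\sum_j|\langle\xi_{jk},h\rangle|^2\leq\|h\|^2,\qquad\sum_j\|\xi_{jk}\|^2\leq n.
\end{equation}

We begin with the left side of \eqref{E:second}, which equals
$$\|v^k\|^2\langle(\Lambda-a_k)\xi_{jk},\xi_{jk}\rangle-\|\xi_{jk}\|^2\langle(D_a-a_k)v^k,v^k\rangle.$$
By \eqref{E:first},
$$\langle(\Lambda-a_k)\xi_{jk},\xi_{jk}\rangle=(a_j-a_k)r_j+\langle b_j,y_j\rangle-2\re\big(t_{jk}\langle b_k,y_j\rangle\big)+|t_{jk}|^2\langle b_k,y_k\rangle.$$
Let $T=\sum_{j\in J_+}y_jy_j^*$, so that $0\leq T\leq I$. Then
$$\sum_{j\in J_+}t_{jk}\langle b_k,y_j\rangle=\frac{\langle b_k,Ty_k\rangle}{r_k},\qquad\sum_{j\in J_+}|t_{jk}|^2\leq\frac1{r_k}.$$
Summing first in $j$ and then in $k$, we see from \eqref{E:dual} that the last three terms contribute $O(nm+n/d)=O(nm)$. Next, \eqref{E:first} gives $YD_aY^*=\Lambda-\Gamma Y^*$, and so
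$$\langle(D_a-a_k)v^k,v^k\rangle=\sum_i(a_i-a_k)|Q_{ik}|^2=\langle b_k,y_k\rangle-\langle\Gamma Y^*y_k,y_k\rangle.$$
By \eqref{E:dual} and the trace norm bound, the absolute values of these numbers sum to at most $2n$. By \eqref{E:bessel} they contribute $O(n^2)$. Altogether, the left sides of \eqref{E:second} sum to at least
\begin{equation}\label{E:gain}
\frac d5\sum_{j\in J_+}\sum_{k\in J_-}(a_j-a_k)-O(nm).
\end{equation}

We now show that each of the four terms on the right of \eqref{E:second} sums to $O(nm)$. The first sums to at most $n\tr D_c=nm$.

For the second, \eqref{E:bessel} gives for every $n\times m$ matrix $W$ that
$$\sum_{j,k}|\langle W,\xi_{jk}(v^k)^*\rangle_{HS}|^2\leq\sum_k\|Wv^k\|^2\leq\|W\|_{HS}^2.$$
Thus the matrices $\xi_{jk}(v^k)^*$ form a Bessel sequence with bound $1$. The Hessian of $\Psi$ is positive semidefinite, so its values on them sum to at most its trace. By \eqref{E:Psi}, the second term sums to at most $\frac12n\delta\,\Delta\Psi(Z)\leq nm/2$.

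By \eqref{E:bessel}, \eqref{E:sizes}, and \eqref{E:mass}, the third term sums to at most
$$\frac{10\delta^2}\gamma\sum_ic_i^2\sum_{k\in J_-}|v_i^k|^2\leq1000\Big(\sum_{k\in J_-}c_k^2+\sum_ic_i^2r_i\Big)\leq1000\big(20nm+1.01dm^2\big)\lesssim nm.$$
This is where we use that the indices in $J_-$ are light.

In the fourth term the summand $i=k$ vanishes, because $\xi_{jk}\perp y_k$. For $i\neq k$ we have $|\langle\xi_{jk},y_i\rangle|\leq|Q_{ij}|+2|Q_{jk}|$. Put $\mu=\max(|a_i-a_j|,|a_i-a_k|)$. By \eqref{E:straddle} we have $\tau\leq2\mu$ and $|a_i|\leq\mu+2\tau$, so $\alpha_i\leq9\mu$ by \eqref{E:mass}. Since also $\mu\leq|a_i-a_k|+|a_j-a_k|$, we get
\begin{align*}
\alpha_i^2|v^k_i|^2|\langle\xi_{jk},y_i\rangle|^2\lesssim{}&\big((a_i-a_j)^2+(a_i-a_k)^2\big)|Q_{ij}|^2|Q_{ik}|^2\\
&+\big((a_i-a_k)^2+(a_j-a_k)^2\big)|Q_{ik}|^2|Q_{jk}|^2.
\end{align*}
In each of the four products, sum first over the index which does not occur in the squared difference. This gives a factor at most $1.01d$, and what remains is bounded by \eqref{E:comm}. The fourth term therefore sums to $O(\delta^2nm/\gamma)=O(nm)$. Comparing with \eqref{E:gain} proves \eqref{E:claim}.

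\medskip\noindent{\em Step 4. The errors have been halved.}
As $Y$ is Parseval, $\sum\rho_j=0$. Since $|\rho_j|<s$, at least $m/3$ indices satisfy $\rho_j\leq s/2$, and for these $a_j\leq2\tau$. Likewise, at least $m/3$ indices satisfy $a_j\geq-2\tau$. By \eqref{E:mass} there are at most $m/(20n)$ heavy indices. We apply \eqref{E:claim} to the two pairs
\begin{align*}
J_+&=\{j:a_j\geq3\tau\},&J_-&=\{k\text{ light}:a_k\leq2\tau\},\\
J_+&=\{j:a_j\geq-2\tau\},&J_-&=\{k\text{ light}:a_k\leq-3\tau\}.
\end{align*}
In the first pair $|J_-|\geq m/4$, and in the second $|J_+|\geq m/3$. It follows that
$$\sum_{k\text{ light}}|a_k|\leq3\tau m+O(m).$$

The heavy indices are handled by the first order conditions. From $\Lambda=YD_aY^*+\Gamma Y^*$ we have $\|\Lambda\|\leq1.01d\sum_j|a_j|+n$. By \eqref{E:first}, $|a_k|\leq\|\Lambda\|+|\langle b_k,y_k\rangle|/r_k$. Using \eqref{E:dual}, we obtain
$$\sum_{k\text{ heavy}}|a_k|\leq\frac m{20n}\|\Lambda\|+\frac n{0.99d}\leq\frac12\sum_j|a_j|+2m.$$
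Hence $\sum_j|a_j|\leq6\tau m+O(m)$. By \eqref{E:mass} we conclude that $\kappa\leq8\tau+K_0$, where $K_0\geq1$ is a universal constant which does not depend on $\kappa$. We now fix $\kappa=2K_0$. Then $\tau\geq\kappa/16$, and
$$s=\gamma/\tau\leq16\gamma/\kappa=0.16\,\vp.\qedhere$$
\end{proof}

We can now prove the first two results from the introduction.

\begin{proof}[Proof of Theorem \ref{T:main}]
It is enough to consider one norm. Let $E$ be the symmetric norm whose unit ball is the convex hull of all vectors obtained from $\{\Theta_Xh:\|h\|\leq1\}$ by permuting coordinates and multiplying them by unimodular scalars. Then $B_E(X)\leq1$. Every symmetric norm $\widetilde E$ satisfies $\|v\|_{\widetilde E}\leq B_{\widetilde E}(X)\|v\|_E$ for all $v$, so that
$$B_{\widetilde E}(X-Y)\leq B_E(X-Y)\,B_{\widetilde E}(X).$$
Thus we only need an equal norm Parseval frame $Y$ with $B_E(X-Y)\lesssim\sqrt\vp$.

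Let $\vp_0=\vp_1/4$ and let $S=XX^*$. The frame $X_0=S^{-1/2}X$ is Parseval, and the squared norms of its vectors are within $4\vp d$ of $d$. Moreover, $B_E(X_0-X)\leq\|S^{-1/2}-I\|\leq\vp$. Proposition \ref{P:half} gives Parseval frames $X_1,X_2,\dots$ such that the squared norms of the vectors of $X_i$ are within $2^{2-i}\vp d$ of $d$, and
$$B_E(X_{i+1}-X_i)\leq\theta_iB_E(X_i),\qquad\text{where }\theta_i=K_1\sqrt{2^{2-i}\vp}.$$
As $\sum\theta_i\leq7K_1\sqrt\vp$, we have $B_E(X_i)\leq2\prod_l(1+\theta_l)\lesssim1$. The sequence $(X_i)$ therefore converges. Its limit $Y$ is an equal norm Parseval frame with $B_E(X-Y)\lesssim\sqrt\vp$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:each}]
Suppose first that $m\geq3n/2$ and that $X$ satisfies \eqref{E:near} for some $\vp>0$, which we allow to be large. Then some equal norm Parseval frame $Y$ satisfies
\begin{equation}\label{E:two}
\|X-Y\|\lesssim\sqrt\vp\qquad\text{and}\qquad\max_j\|x_j-y_j\|\lesssim\sqrt{\vp d}.
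\end{equation}
For $\vp\leq\vp_0$ this is Theorem \ref{T:main} with $E=\ell_2$ and $E=\ell_\infty$. Equal norm Parseval frames exist for all $m\geq n$, and for $\vp>\vp_0$ any one of them satisfies \eqref{E:two}, whatever the redundancy.

It remains to treat $n\leq m<3n/2$ and $\vp\leq\vp_0$. As in the previous proof, we may assume that $X$ is Parseval at the cost of replacing $\vp$ by $4\vp$. If $m=n$ we are done. Otherwise, let $X'$ be a Naimark complement of $X$, that is, a Parseval frame of $\F^{m-n}$ with $X'^*X'=I-X^*X$. It satisfies \eqref{E:near} in $\F^{m-n}$ with the error $\vp'=4\vp d/(1-d)$, and $m\geq\frac32(m-n)$. Let $Y'$ be given by \eqref{E:two} for $X'$.

The projections $P=X^*X$ and $Q=I-Y'^*Y'$ have rank $n$, and $Q$ has constant diagonal $d$. Furthermore,
$$\|(P-Q)e_j\|\leq\|x_j'-y_j'\|+\|X'-Y'\|\,\|y_j'\|\lesssim\sqrt{\vp'(1-d)}\lesssim\sqrt{\vp d}.$$
Choose an equal norm Parseval frame $Y$ with $Y^*Y=Q$. After multiplying $Y$ on the left by a unitary, we may assume that $T=XY^*$ is positive semidefinite. Then
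$$(I+T)(X-Y)=(X+Y)(P-Q),$$
and hence $\|x_j-y_j\|\leq2\|(P-Q)e_j\|\lesssim\sqrt{\vp d}$.
\end{proof}

\section{Stability of phase retrieval and sharpness}\label{S:spr}

As in \cite{AFGLS} and \cite[Section 4]{FOPT}, we pass from closeness of frames to stability of phase retrieval by reducing to orthogonal vectors. The following result of \cite{AAFG} is stated in this form in \cite[Lemma 2.1]{AFGLS}.

\begin{lem}[\cite{AAFG}]\label{L:orth}
Let $Y$ be a frame of $H$ and let $x,y\in H$. There are orthogonal vectors $x_o,y_o\in H$ such that $\|x_o-y_o\|=\min_{|\lambda|=1}\|x-\lambda y\|$ and, in every coordinate,
$$\big||\Theta_Yx_o|-|\Theta_Yy_o|\big|\leq\big||\Theta_Yx|-|\Theta_Yy|\big|.$$
\end{lem}

\begin{proof}[Proof of Theorem \ref{T:spr}]
If $m\leq2n-2$, then $X$ splits into two sets of at most $n-1$ vectors. Choose $x\neq0$ orthogonal to the first set and $y\neq0$ orthogonal to the second. These vectors are linearly independent because $X$ spans $H$, and $|\Theta_X(x+y)|=|\Theta_X(x-y)|$. This contradicts \eqref{E:spr}. Hence $m\geq2n-1\geq3n/2$, and Theorem \ref{T:main} applies.

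For orthogonal $x$ and $y$ we have
\begin{align*}
\big\||\Theta_Yx|-|\Theta_Yy|\big\|_E&\geq\big\||\Theta_Xx|-|\Theta_Xy|\big\|_E-B_E(X-Y)\big(\|x\|+\|y\|\big)\\
&\geq\big(C^{-1}-K\sqrt{2\vp}\,B_E(X)\big)\big(\|x\|^2+\|y\|^2\big)^{1/2}.
\end{align*}
Symmetric norms are monotone, so Lemma \ref{L:orth} gives (1).

Both sides of \eqref{E:balan} depend only on $M=xx^*-yy^*$, as the expression multiplying $a_0(X)$ equals $2\tr(M^2)-(\tr M)^2$. The operator $M$ has at most one positive and one negative eigenvalue, so we may again assume that $x\perp y$. For every $h$, the Cauchy--Schwarz inequality and $K\sqrt\vp\leq1$ give
$$\big\||\Theta_Xh|^2-|\Theta_Yh|^2\big\|_2\leq B_4(X-Y)\big(B_4(X)+B_4(Y)\big)\|h\|^2\leq3K\sqrt\vp\,B_4(X)^2\|h\|^2.$$
Applying this to $h=x$ and $h=y$ proves (2).
\end{proof}

The two endpoint estimates in \eqref{E:two} would not suffice for this argument in $\ell_4$. They imply only that $B_4(X-Y)\lesssim\sqrt\vp\,(n/m)^{1/4}$. This order is attained by the matrix with $\lfloor m/n\rfloor$ columns equal to $\sqrt{\vp d}\,e_1$ and all other columns zero. On the other hand, averaging over the unit sphere produces a unit vector $h$ with $\|\Theta_Xh\|_4^4\leq12/m$. Every stability constant in $\ell_4$ therefore satisfies $C\geq(m/12)^{1/4}$, and the argument would require $\vp\lesssim n^{-1/2}$. Theorem \ref{T:spr} requires only that $\vp$ be a small multiple of $(CB_4(X))^{-2}$.

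We finish by showing that the exponent in Theorem \ref{T:main} and Corollary \ref{C:each} is optimal, and that Theorem \ref{T:main} needs some redundancy. For the sum of the squared displacements, lower bounds of this kind are known; see \cite{CC} and \cite{O}.

\begin{ex}\label{X:sharp}
Let $m$ be even, let $1\leq n_2<n_1\leq m/2$, and put $n=n_1+n_2$ and $\vp=(n_1-n_2)/n$. Let $X$ be the frame of $\F^{n_1}\oplus\F^{n_2}$ which consists of an equal norm Parseval frame of $m/2$ vectors for each summand. Then $X$ is $\vp$-nearly equal norm Parseval, and every equal norm Parseval frame $Y$ satisfies
$$\max_j\|x_j-y_j\|^2\geq\frac{\vp n}{2m}\qquad\text{and}\qquad B_2(X-Y)^2\geq\frac{\vp n}{2\min(n,m-n)}.$$
In particular, if $n_1=m/2$ and $n_2=n_1-1$, then $\vp=1/n$ and $B_2(X-Y)^2\geq1/2$.
\end{ex}

\begin{proof}
The frame $X$ is Parseval, and its squared norms are $2n_i/m=(1\pm\vp)n/m$. Let $P=X^*X$ and $Q=Y^*Y$. Let $\Pi$ be the projection onto the coordinates of the vectors which lie in $\F^{n_2}$. As $\Pi$ commutes with $P$,
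$$\frac n2=\tr(\Pi Q)\leq\tr(\Pi P)+\tr\big((I-P)Q\big)=n_2+\|(Y-X)(I-P)\|_{HS}^2.$$
Thus $\|(Y-X)(I-P)\|_{HS}^2\geq\vp n/2$. This quantity is at most $\sum\|x_j-y_j\|^2$, which gives the first inequality. The second follows because the matrix $(Y-X)(I-P)$ has rank at most $\min(n,m-n)$.
\end{proof}

\end{document}
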